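# OPTIMAL RATES OF TRANSFORM-DOMAIN DENOISING FOR A CLASS OF INFINITE-VARIANCE NOISE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Transform-domain denoisers compute linear measurements of the data and then apply a nonlinear rule. We determine, up to constant factors, how much Fisher information $m$ linear measurements of $n$ samples can retain, even when each is chosen in view of the previous ones. The noise is i.i.d., with a smooth density of order $(1+|z|)^{-1-\alpha}$, $0<\alpha<2$, which includes the Cauchy and the other non-Gaussian symmetric stable laws. For a constant signal, the measurements are worth $m^\gamma n^{1-\gamma}$ samples, where $\gamma=\min(1,2/\alpha-1)$. We deduce the minimax rates over Besov balls $B^s_{p,q}$ ($p,q\ge1$, $s>1/p$) for denoisers using $m$ measurements in all, or $k\ge C\log n$ measurements per output sample. The unconstrained rate requires $m$ of order $n$ in the first case, and $k$ of order at least $n^{2s/(2s+1)}$ in the second, whatever the transform and the rule.

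## 1 Introduction

Wavelet thresholding owes much of its success to its near-minimax behaviour over Besov balls in Gaussian noise [9]. Many authors have tried to extend it to the model

$$y_i=x_i+z_i,\qquad i\in\{1,\dots,n\},$$

where the $z_i$ are i.i.d. with a non-Gaussian density $f$. Leporini and Pesquet [14] matched the rule to the noise by MAP estimation (see also [1]). For Cauchy noise they obtained a double thresholding rule, which removes both small and very large coefficients. Averkamp and Houdré [4] proved that soft thresholding keeps its Gaussian rate when the noise has enough moments. For heavier tails, this rate has been reached by placing medians before or inside the transform [4, 6], as in the pyramids of [10].

Is this departure from linear transforms necessary? A better rule, a better transform, or a joint treatment of several coefficients might conceivably do as well. We examine these possibilities together, by restricting only the *number of linear functionals* of $y$ that the denoiser reads. The functionals may be chosen sequentially, and the subsequent processing is arbitrary and may use $f$.

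Throughout, $f$ is four times continuously differentiable and, for some $\alpha\in(0,2)$,

$$f(z)\asymp(1+|z|)^{-1-\alpha},\qquad |f''(z)|+|f^{(4)}(z)|\le Cf(z). \tag{H}$$

Symmetric $\alpha$-stable laws and Student laws with $\alpha$ degrees of freedom satisfy (H). Neither symmetry nor unimodality is required. We set

$$\gamma=\min(1,\,2/\alpha-1).$$

The positive constants $c,C$ and those implied by $\asymp$ depend only on $f$ and, where relevant, on the Besov indices.

Existing information bounds do not answer the question. Zamir's inequality [17] covers every fixed linear map, but shows no loss for a signal in its row space. Convergence to stable laws in Fisher information [5] concerns a single normalized sum. The central limit theorem of [12] and the noise folding analysis of [3] assume finite variance. The bounds for adaptive sensing in [2] concern fresh Gaussian noise added to each measurement, whereas here all measurements share the same outliers and can be used to locate and cancel them.

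Theorems 1 and 2 give the exact order of the retained information for every signal direction and all $m\le n$. Theorem 3 gives the resulting minimax rates. To our knowledge, these results are new even for fixed measurements in Cauchy noise.

## 2 Connections between linear measurements and Fisher information

A *scheme with $m$ measurements*, $m\le n$, produces $T=(T_1,\dots,T_m)$, where $T_j=\langle a_j,y\rangle$ and $a_j\in\mathbb R^n$ is a Borel function of $T_1,\dots,T_{j-1}$. It may also use an independent random seed, which is then counted as part of $T$. With $S_i=-f'(z_i)/f(z_i)$, the Fisher information matrix of $T$ at the signal $x$ is

$$J_T(x)=\mathbb E\big[\mathbb E(S\mid T)\,\mathbb E(S\mid T)^\top\big].$$

We first write the noise as a Gaussian mixture. Let $\varphi_v$ be the centred Gaussian density of variance $v$, and let $H_v$ be convolution by $\varphi_v$, with $H_0$ the identity. Put

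$$\nu(dv)=\tfrac\alpha2v^{-1-\alpha/2}\,\mathbb I_{v\ge1}\,dv,\qquad g_t=\int\varphi_{v+t}\,\nu(dv).$$

Then $g_t\asymp f$ uniformly in $|t|\le1/2$. This is clear for $|z|\le1$. For $|z|>1$, restrict to $v\in[z^2,2z^2]$ for the lower bound, and substitute $v=z^2v'$ for the upper bound.

**Proposition 1** *There are constants $\varepsilon,K>0$ and a probability $\Pi$ on pairs $(X,V)\in\mathbb R\times(0,\infty)$ such that $\Pi\ge\varepsilon\,\delta_0\otimes\nu$ and*

$$f(z)=\int\varphi_V(z-X)\,d\Pi,\qquad \int V^{-1}\varphi_V(z-X)\,d\Pi\le Kf(z). \tag{1}$$

Proof. Taylor's formula for $v\mapsto H_vf$ gives

$$f=H_\varepsilon\big(f-\tfrac\varepsilon2f''\big)+\int_0^\varepsilon vH_v\big(\tfrac14f^{(4)}\big)\,dv.$$

Choose $C_1$ with $|f^{(4)}|/4\le C_1g_0$. For $\varepsilon\le1/2$, the formula may be rewritten as

$$f=H_\varepsilon f_\varepsilon+\int_0^\varepsilon vH_v\big(\tfrac14f^{(4)}+C_1g_0\big)\,dv+\varepsilon g_0,$$

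where

$$f_\varepsilon=f-\tfrac\varepsilon2f''-C_1\int_0^\varepsilon v\,g_{v-\varepsilon}\,dv-\varepsilon g_{-\varepsilon}.$$

We have $f_\varepsilon\ge(1-C\varepsilon)f\ge0$ for small $\varepsilon$. The three terms are then nonnegative Gaussian mixtures. Let $\Pi$ be the sum of their mixing measures, whose mass is $\int f=1$. The second integral in (1) is at most $f/\varepsilon+2C_1\int_0^\varepsilon g_v\,dv+\varepsilon g_0\le Kf$. □

The next inequality concerns one noise sample observed in additional Gaussian noise of variance $\tau$. Its uniformity in the observed value $\omega$ is what allows sequential schemes to be treated.

**Proposition 2** *For $\tau\ge0$ and $\omega\in\mathbb R$, let $\mu$ be the probability proportional to $\varphi_{V+\tau}(\omega-X)\,d\Pi$, and set*

$$W=\mathbb E_\mu\frac V{V+\tau},\qquad \rho=\Big(\mathbb E_\mu\frac1{V+\tau}\Big)^2\Big/\ \mathbb E_\mu\frac V{(V+\tau)^2}.$$

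*Then $\rho\le CW^\gamma$, with $C$ independent of $\tau$ and $\omega$.*

Proof. The normalizing constant of $\mu$ is $H_\tau f(\omega)$. Applying $H_\tau$ to (1) and using the Cauchy–Schwarz inequality, we get $\rho\le\mathbb E_\mu V^{-1}\le K$.

Let $\mu_0$ be the probability proportional to $\varphi_{v+\tau}(\omega)\nu(dv)$. Since $f\le Cg_0$ and $\Pi\ge\varepsilon\delta_0\otimes\nu$, the law of $V$ under $\mu$ is at least $c_1\mu_0$ for a constant $c_1>0$. If $W\ge c_1/4$, the bound $\rho\le K$ suffices. Otherwise,

$$\mu_0(V>\tau)\le2W/c_1<1/2,$$

which forces $\tau>1$. For $v\le\tau\le v'\le2\tau$, we have $\varphi_{v'+\tau}(\omega)\ge3^{-1/2}\varphi_{v+\tau}(\omega)$. Consequently,

$$\mu(\tau\le V\le2\tau)\ge c_13^{-1/2}\,\nu([\tau,2\tau])\,\mu_0(V\le\tau)\ge c\tau^{-\alpha/2}.$$

It follows that $W\ge c\tau^{-\alpha/2}$ and that the denominator of $\rho$ is at least $c\tau^{-1-\alpha/2}$. The numerator is at most $\tau^{-2}$. Hence

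$$\rho\le C\tau^{\alpha/2-1}\le CW^{2/\alpha-1}\le CW^\gamma. \qquad\square$$

We can now prove the main inequality.

**Theorem 1** *Under (H), for every scheme with $m$ measurements and every $x\in\mathbb R^n$, there are weights $w_i\in[0,1]$ with $\sum_iw_i=m$ such that*

$$u^\top J_T(x)\,u\le C\sum_{i=1}^nw_i^\gamma u_i^2\qquad\text{for all }u\in\mathbb R^n.$$

*The constant $C$ depends only on $f$.*

Proof. By concavity of $w\mapsto w^\gamma$, we may fix the seed.

*Step 1: the law of $T$.* Orthonormalize the $a_j$ successively, inserting a new orthogonal direction whenever $a_j$ is redundant. The old measurements are functions of the new ones, so $J_T$ does not decrease. Let $A(t)$ be the matrix with orthonormal rows $a_j(t_1,\dots,t_{j-1})$. The set $\{T=t\}$ is the affine space $\{y:A(t)y=t\}$. Applying Fubini's theorem one measurement at a time gives, for Borel $F\ge0$,

$$\int_{\mathbb R^n}F(y)\,dy=\int_{\mathbb R^m}\int_{\ker A(t)}F\big(A(t)^\top t+v\big)\,dv\,dt. \tag{2}$$

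Thus the density of $T$ at $t$ is computed as if the matrix $A(t)$ had been fixed in advance.

*Step 2: conditioning on the mixture.* By Proposition 1, write $z_i=X_i+\sqrt{V_i}\,G_i$. Here the $\xi_i=(X_i,V_i)$ are i.i.d. with law $\Pi$, and $G$ is an independent standard Gaussian vector. Set

$$\Lambda=\operatorname{diag}(V_i),\qquad A=A(T),\qquad\Sigma=A\Lambda A^\top,\qquad Q=A^\top\Sigma^{-1}A.$$

From (1), $\mathbb EV_i^{-1}\le K$ and $S=\mathbb E(\Lambda^{-1/2}G\mid z)$.

Given $\xi$, the scheme measures $G$ along the vectors $\Lambda^{1/2}a_j$. Orthonormalize these into $e_1,\dots,e_m$. Each $e_j$ is determined by the past, so $\langle e_j,G\rangle$ is standard Gaussian and independent of the past. Moreover,

$$\mathbb E(G\mid\xi,T)=\sum_j\langle e_j,G\rangle e_j,\qquad\sum_je_je_j^\top=\Lambda^{1/2}Q\Lambda^{1/2}.$$

Jensen's inequality and the orthogonality of martingale increments yield

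$$u^\top J_T(x)u\le\mathbb E\Big(\sum_j\langle e_j,G\rangle\langle e_j,\Lambda^{-1/2}u\rangle\Big)^2=\mathbb E\,u^\top Qu.$$

Put $h=Qu$. Since $Q\Lambda Q=Q$, we have $u^\top Qu=\langle u,h\rangle=\sum_iV_ih_i^2$. Therefore

$$u^\top J_T(x)u\le\sum_i\mathbb E\big(2u_ih_i-V_ih_i^2\big). \tag{3}$$

All terms are integrable, because $u^\top Qu\le\sum_iu_i^2/V_i$ and $2|u_ih_i|\le u_i^2/V_i+V_ih_i^2$.

The numbers $\lambda_i=V_iQ_{ii}$ are the diagonal entries of an orthogonal projection of rank $m$. Hence the weights $w_i=\mathbb E\lambda_i$ lie in $[0,1]$ and sum to $m$. They do not depend on $u$.

*Step 3: leaving one sample out.* Fix $i$ and condition on $\mathcal F_i=\sigma(T,(\xi_j)_{j\ne i})$. This fixes $A$. Let $A_i$ be its $i$th column. If $A_i=0$, then $h_i=\lambda_i=0$.

Otherwise, let $\Sigma_1$ be the value of $\Sigma$ at $V_i=1$, and put

$$b=A_i^\top\Sigma_1^{-1}A_i\in(0,1],\qquad\tau=1/b-1.$$

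As $\Sigma=\Sigma_1+(V_i-1)A_iA_i^\top$, the rank-one update formulas give

$$\det\Sigma=b(V_i+\tau)\det\Sigma_1,\qquad\Sigma^{-1}A_i=\frac{\Sigma_1^{-1}A_i}{b(V_i+\tau)}.$$

With $\eta=A_i^\top\Sigma_1^{-1}Au/b$, we obtain

$$\lambda_i=\frac{V_i}{V_i+\tau},\qquad h_i=\frac\eta{V_i+\tau}.$$

Now decompose

$$T-A(x+X)=(\omega-X_i)A_i+\zeta,\qquad A_i^\top\Sigma_1^{-1}\zeta=0.$$

The quantities $\tau,\eta,\omega,\zeta$ are $\mathcal F_i$-measurable, and $\Sigma^{-1}\zeta=\Sigma_1^{-1}\zeta$. By Step 1, the density of $T$ given $\xi$ equals

$$(2\pi)^{-m/2}(\det\Sigma)^{-1/2}\exp\Big(-\frac{(\omega-X_i)^2}{2(V_i+\tau)}-\frac12\zeta^\top\Sigma_1^{-1}\zeta\Big).$$

As a function of $\xi_i$, this is proportional to $\varphi_{V_i+\tau}(\omega-X_i)$. The law of $\xi_i$ given $\mathcal F_i$ is therefore the measure $\mu$ of Proposition 2. Maximizing a quadratic in $\eta$, we find

$$\mathbb E\big(2u_ih_i-V_ih_i^2\mid\mathcal F_i\big)\le u_i^2\rho\le Cu_i^2\,\big(\mathbb E(\lambda_i\mid\mathcal F_i)\big)^\gamma.$$

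By concavity, the right-hand side has expectation at most $Cu_i^2w_i^\gamma$. Substitution in (3) completes the proof. □

For a fixed matrix and centred mixtures, Step 2 is the convexity bound of [12]. Leave-one-out arguments are familiar in high-dimensional regression [11], and the exponent $2/\alpha-1$ also appears in Lewis's change of density [15]. Here the leave-one-out argument is carried out under the posterior law, where a sequential scheme becomes a fixed matrix.

To show that Theorem 1 is attained, we need an elementary bound on weighted sums. We write $\|a\|_\alpha=(\sum_i|a_i|^\alpha)^{1/\alpha}$.

**Proposition 3** *Let $a\ne0$ and let $m_a$ be a median of $\langle a,z\rangle$. Then*

$$\mathbb P\big(|\langle a,z\rangle-m_a|>v\big)\le C(\|a\|_\alpha/v)^\alpha,\qquad v>0.$$

*The Fisher information for location of $\langle a,z\rangle$ is at least $c\|a\|_\alpha^{-2}$. If $\alpha>1$ and $\mathbb Ez_i=0$, then $\mathbb E|\langle a,z\rangle|\le C\|a\|_\alpha$.*

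Proof. Let $z'$ be an independent copy of $z$. The symmetric variable $a_i(z_i-z_i')$ exceeds $v$ in modulus with probability at most $C|a_i|^\alpha v^{-\alpha}$. Its second moment truncated at $v$ is at most $C|a_i|^\alpha v^{2-\alpha}$. A union bound, Chebyshev's inequality and symmetrization give the tail bound. Integrating it gives the last claim, since $|m_a|\le\mathbb E|\langle a,z\rangle-m_a|$ in the centred case.

The tail bound also shows that the density $f_a$ of $\langle a,z\rangle$ has maximum at least $c/\|a\|_\alpha$. Finally, $\int f_a'^2/f_a\ge(\int|f_a'|)^2\ge4\|f_a\|_\infty^2$. □

**Theorem 2** *Assume (H), and order the coordinates so that $|u_1|\ge\dots\ge|u_n|$. For every $x$ and $1\le m\le n$, the supremum over schemes with $m$ measurements satisfies*

$$\sup_Tu^\top J_T(x)u\asymp\begin{cases}\sum_{i\le m}u_i^2,&0<\alpha\le1,\\[1mm] \sum_{i\le m}u_i^2+m^\gamma\big(\sum_{i>m}|u_i|^{\alpha'}\big)^{2/\alpha'},&1<\alpha<2,\end{cases}$$

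*where $\alpha'=\alpha/(\alpha-1)$. This order is attained by fixed measurements with disjoint supports.*

Proof. If $\alpha\le1$, then $\sum_iw_iu_i^2\le\sum_{i\le m}u_i^2$, and measuring $y_1,\dots,y_m$ attains this order.

Let $\alpha>1$, so that $1-\gamma=2/\alpha'$. For the upper bound, use $w_i\le1$ for $i\le m$ and Hölder's inequality for $i>m$.

For the lower bound, use one measurement on each set $E_j=\{j,j+m,j+2m,\dots\}$, $1\le j\le m$, with coefficients $\operatorname{sign}(u_i)|u_i|^{\alpha'-1}$. These measurements are independent, so their informations add. By Proposition 3, the $j$th contributes at least $c(\sum_{i\in E_j}|u_i|^{\alpha'})^{2/\alpha'}$. The inner sum is at least $|u_j|^{\alpha'}$, and by monotonicity it is also at least $m^{-1}\sum_{i>m}|u_i|^{\alpha'}$. Summing over $j$ proves the claim. □

For $u=(1,\dots,1)$, the supremum is of order $m^\gamma n^{1-\gamma}$. Subsampling ($\alpha\le1$) or block averaging ($\alpha>1$) is thus optimal up to a constant, even among sequential schemes. By contrast, if the noise had finite variance $\sigma^2$, the single measurement $\langle u,y\rangle$ would carry information at least $\|u\|_2^2/\sigma^2$.

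## 3 Signal estimation

We now let $x_i=x(i/n)$, where $x$ belongs to the unit ball $\mathcal B$ of $B^s_{p,q}[0,1]$, with $1\le p,q\le\infty$ and $s>1/p$. The risk of a denoiser is

$$\sup_{x\in\mathcal B}\frac1n\sum_{i=1}^n\mathbb E(\widehat x_i-x_i)^2.$$

Let $\mathcal R_{\rm glob}(m)$ be its infimum over denoisers that are functions of a single scheme with $m$ measurements. Call a denoiser *$k$-local* if each $\widehat x_i$ is a function of its own scheme with $k$ measurements, and let $\mathcal R_{\rm loc}(k)$ be the corresponding infimum. In both cases the schemes may be sequential and randomized, and the measurements may have arbitrary supports.

**Theorem 3** *Under (H), there are constants $n_0$ and $C_0$ such that, for $n\ge n_0$,*

$$\mathcal R_{\rm glob}(m)\asymp(m^\gamma n^{1-\gamma})^{-\frac{2s}{2s+1}}+m^{-2s},\qquad1\le m\le n, \tag{4}$$

$$\mathcal R_{\rm loc}(k)\asymp(k^\gamma n^{1-\gamma})^{-\frac{2s}{2s+1-\gamma}}+n^{-\frac{2s}{2s+1}},\qquad C_0\log n\le k\le n. \tag{5}$$

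*The lower bound in (5) holds for all $1\le k\le n$.*

The theorem combines Propositions 4 and 7 below. We use the notation

$$N=m^\gamma n^{1-\gamma},\qquad\bar k=\min\big(k,n^{2s/(2s+1)}\big),\qquad D_k=(\bar k^\gamma n^{1-\gamma})^{1/(2s+1-\gamma)}.$$

The right-hand side of (5) is of order $D_k^{-2s}$. Also, $D_k\le n^{1/(2s+1)}$ and $\bar k\le n/D_k$. We fix an integer $r>s$.

**Proposition 4** *The lower bounds of Theorem 3 hold.*

Proof. Take a smooth $\psi$ supported in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[1/3,2/3]$. For an integer $D\le n/3$, consider

$$x_\theta(t)=\sum_{d=1}^D\theta_d\,\psi(Dt-d+1),\qquad|\theta_d|\le\theta_0=cD^{-s}.$$

The $r$th modulus of smoothness of $x_\theta$ at step $h$ is at most $C\theta_0\min(1,(Dh)^r)$, so $x_\theta\in\mathcal B$ if $c$ is small. The sampled bumps $u^1,\dots,u^D$ have disjoint supports of size at most $2n/D$. Each equals one at $n/(6D)$ samples or more.

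Give the $\theta_d$ independent priors with density $\varpi(\theta)=\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$. An estimate $\widehat\theta_d(T)$ may be assumed bounded, and integration by parts gives

$$\mathbb E\Big[(\widehat\theta_d-\theta_d)\Big(\langle u^d,S\rangle+\frac{\varpi'(\theta_d)}{\varpi(\theta_d)}\Big)\Big]=1.$$

Replace $S$ by $\mathbb E(S\mid\theta,T)$ and apply the Cauchy–Schwarz inequality. This gives the van Trees inequality [13]:

$$\mathbb E(\widehat\theta_d-\theta_d)^2\ge\frac1{\mathcal I_d+CD^{2s}},\qquad\mathcal I_d=\mathbb E\,(u^d)^\top J_T(x_\theta)u^d. \tag{6}$$

It applies to $\widehat x_i$ whenever $u^d_i=1$.

For a $k$-local denoiser, take $D=\lceil D_k\rceil$. Theorem 1 and Hölder's inequality give, for the scheme of each $\widehat x_i$,

$$\mathcal I_d\le C\min(k,2n/D)^\gamma(2n/D)^{1-\gamma}\le CD^{2s}.$$

The risk is therefore at least $cD^{-2s}$.

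For a single scheme, the same weights serve for all $d$, so $\sum_d\mathcal I_d\le CN$. Averaging (6) and using convexity, we bound the risk below by $c/(N/D+D^{2s})$. The choice $D=\lceil N^{1/(2s+1)}\rceil$ gives the first term of (4).

The term $m^{-2s}$ matters only if $m\le n^{1/(2s+1)}$. Take $D=2m$, let $\theta/\theta_0$ be uniform on $[-1,1]^D$, and condition on the noise and the seed. Then $T$ is a function of $m$ sequential orthonormal measurements of $\theta/\theta_0$, which lie in a ball of radius $\sqrt D$. In $\mathbb R^m$, this ball has volume at most $(4\pi e)^{m/2}$. The fibres in (2) also have dimension $m$, so every estimate satisfies

$$\mathbb P\big(\|\widehat\theta-\theta\|_2\le\epsilon\theta_0\sqrt D\big)\le2^{-D}\epsilon^m(4\pi e)^m=(\pi e\epsilon)^m.$$

Take $\epsilon=1/(2\pi e)$, and let $\widehat\theta_d$ be the average of the $\widehat x_i$ with $u^d_i=1$. The risk is at least $\mathbb E\|\widehat\theta-\theta\|_2^2/(6D)\ge cm^{-2s}$. □

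For the upper bounds, we threshold the increments of a pyramid of medians, in the spirit of [10]. For a dyadic interval $I$, let $n_I$ be its number of sample points. Let $o_I$ be the error of best uniform approximation of $x$ on $I$ by polynomials of degree less than $r$. The characterization of Besov spaces by oscillations [16] gives, for $x\in\mathcal B$ and $j\ge0$,

$$\|x\|_\infty\le C,\qquad\Big(2^{-j}\sum_{|I|=2^{-j}}o_I^p\Big)^{1/p}\le C2^{-js}, \tag{7}$$

with a maximum when $p=\infty$.

Take $2r$ consecutive runs of $\lfloor n_I/(2r)\rfloor$ samples in $I$, and keep every other run. A *pattern* is a choice of a nonempty set of samples, called a block, in each of the $r$ kept runs. Let $P_Iy$ be the polynomial of degree less than $r$ having the same block averages as $y$.

A polynomial attains its block average within the span of the run, and the runs are at least $c|I|$ apart. Lagrange interpolation therefore shows that $P_Iy$ is well defined and is bounded on $I$ by $C$ times the largest absolute block average. In particular, $|P_Ix-x|\le Co_I$ on $I$.

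**Proposition 5** *Fix $M\ge2$ and an odd $L_0>4M/\alpha$. Let $L$ be odd, with $L_0\le L\le n_I/(2r)$. From $rL$ fixed block averages one can form, for every $t\in I$, a randomized estimate satisfying*

$$|\widehat x(t)-x(t)|\le Co_I+|e|,\qquad\|e\|_{L^M}^2\le CL^{-\gamma}n_I^{\gamma-1}.$$

*The constants may depend on $M$ and $L_0$.*

Proof. Choose $L$ disjoint patterns with blocks of size $B$, where $B=\lfloor n_I/(2rL)\rfloor$ if $\alpha>1$ and $B=1$ otherwise. Put $\sigma=B^{1/\alpha-1}$. The $b$th pattern gives

$$P_Iy(t)=x(t)+O(o_I)+Z_b.$$

The $Z_b$ are independent and have the form $\langle a,z\rangle$ with $\|a\|_\alpha\le C\sigma$. By Proposition 3, there is $\sigma'=C\sigma$ such that each $Z_b$ is within $\sigma'/4$ of its median with probability at least $0.9$.

Add an independent uniform variable on $[-\sigma',\sigma']$ to each value. This moves the median of $Z_b$ by at most $\sigma'/2$. The resulting density is at least $0.45/\sigma'$ within $\sigma'/4$ of the new median. Subtract this known median, and call the resulting noise $e_b$. For $v>0$,

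$$\mathbb P(\pm e_b>v)\le\beta(v):=\min\Big(\tfrac12-c\min(v/\sigma,1),\ C(\sigma/v)^\alpha\Big).$$

Considering small, intermediate and large $v/\sigma$ shows that $4\beta(1-\beta)\le(1+c'v^2/\sigma^2)^{-\alpha/2}$ for some $c'>0$.

Let $\widehat x(t)$ be the median of the $L$ corrected values, and let $e$ be the median of the $e_b$. The median is 1-Lipschitz for the maximum norm, which proves the first inequality. Chernoff's bound gives

$$\mathbb P(|e|>v)\le2\big(4\beta(1-\beta)\big)^{L/2}\le2(1+c'v^2/\sigma^2)^{-\alpha L/4}.$$

At $v=\sigma v'/\sqrt L$, this is at most $2(1+c'v'^2/L_0)^{-\alpha L_0/4}$. Hence $\|e\|_{L^M}^2\le C\sigma^2/L$, which has the stated order. □

If $p\ge2$, set $M=2$. If $p<2$, then $(s+1)p>2$, so we can fix $\kappa>1$ with $(s+\kappa)p>2\kappa$, and then $M>2\kappa/(\kappa-1)$. We fix $L_0$ accordingly.

Given a starting level $j_*$, put $\delta=2^{-j_*s}$ and $l=j-j_*$. The final level is $\bar j=j_*$ if $p\ge2$, and $\bar j=\lceil2sj_*\rceil$ if $p<2$. Write $o_j(t)=o_I$ for the interval $I$ of length $2^{-j}$ containing $t$.

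**Proposition 6** *Suppose that $2^{\bar j}\le n$ and that, for $j_*\le j\le\bar j$ and all sample points $t$,*

$$|\widehat x^{(j)}(t)-x(t)|\le C_2o_j(t)+|e_j(t)|,\qquad\|e_j(t)\|_{L^M}\le C\delta\,2^l(1+l)^2. \tag{8}$$

*Put $\Delta_j=\widehat x^{(j)}-\widehat x^{(j-1)}$ and $\chi_j=\delta2^{\kappa l}$. Then the soft thresholding estimate*

$$\widehat x=\widehat x^{(j_*)}+\sum_{j_*<j\le\bar j}\operatorname{sign}(\Delta_j)\,(|\Delta_j|-\chi_j)_+$$

*has risk at most $C\delta^2$.*

Proof. For $p\ge2$ the sum is empty, and the result follows from (7).

Let $p<2$. For each $t$, let $j_0$ be the first level in $[j_*,\bar j]$ with $4C_2o_j(t)\le\chi_j$, or $\bar j$ if there is none. Thresholding changes $\Delta_j$ by at most $\chi_j$, and $o_j(t)$ is nonincreasing in $j$. Telescoping up to $j_0$ therefore gives

$$|\widehat x-x|\le C\chi_{j_0}+C_2o_{\bar j}+|e_{j_0}|+\sum_{j>j_0}\big(|e_j|+|e_{j-1}|-\chi_j/2\big)_+.$$

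By (8), the $j$th summand has second moment at most $C\delta^2\,2^{l(M-\kappa(M-2))}(1+l)^{2M}$. Since $M-\kappa(M-2)<0$, the $L^2$ norms of the summands add up to at most $C\delta$. Thus

$$\mathbb E(\widehat x(t)-x(t))^2\le C\big(\chi_{j_0}^2+o_{\bar j}(t)^2\big).$$

By (7), the proportion of samples with $j_0>j$ is at most $C2^{-jsp}\chi_j^{-p}=C2^{-l(s+\kappa)p}$. As $(s+\kappa)p>2\kappa$, the average of $\chi_{j_0}^2$ is at most $C\delta^2$. Since $sp>1$, the average of $o_{\bar j}^2$ is at most

$$C2^{-\bar j}\Big(\sum_{|I|=2^{-\bar j}}o_I^p\Big)^{2/p}\le C2^{-\bar j}\le C\delta^2.\qquad\square$$

**Proposition 7** *The upper bounds of Theorem 3 hold, with measurements chosen independently of the data.*

Proof. We construct estimates satisfying (8) within each budget. In both constructions $2^{j_*}\le n^{1/(2s+1)}$, so $n2^{-\bar j}\to\infty$.

*Local budget.* Let $j_*$ be the largest integer with $2^{j_*}\le D_k$. At level $j$, apply Proposition 5 to the interval containing $t$, with $L$ the smallest odd integer at least $L_0+\bar k2^{-l}/(8r)$. This is admissible for large $n$, because $\bar k\le n2^{-j_*}$. The number of measurements for each $t$ is at most $C\log n+k/4\le k$. Moreover,

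$$\|e_j\|_{L^M}^2\le C2^l\,\bar k^{-\gamma}(n2^{-j_*})^{\gamma-1}\le C2^l\delta^2.$$

Proposition 6 gives (5).

*Global budget.* For bounded $m$ the zero estimate suffices, so assume that $m$ is large. Put $c_0=1/(8rL_0)$, and let $j_*$ be the largest integer with

$$2^{j_*}\le\min\big(N^{1/(2s+1)},\,c_0m\big).$$

Then $\delta^2$ has the order stated in (4). Set $m_j=\lfloor c_0m/(1+l)^2\rfloor$. Since $\bar j=O(\log m)$, we have $m_j\asymp m/(1+l)^2$ for $j\le\bar j$. Let $j_1\ge j_*$ be the last level with $2^j\le m_j$.

For $j\le\min(j_1,\bar j)$, apply Proposition 5 in every interval of level $j$, with $L$ the largest odd integer at most $L_0m_j2^{-j}$. This uses at most $rL_0m_j$ measurements, and

$$\|e_j\|_{L^M}^2\le C2^j(1+l)^2/N\le C\delta^22^l(1+l)^2.$$

If $p\ge2$, this covers all levels. It also does so if $\alpha\le1$, because then $N=m$ and, for $p<2$, $2^{\bar j}\le2m^{2s/(2s+1)}\le m_{\bar j}$.

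It remains to treat $\alpha>1$ and $j_1<j\le\bar j$. We use random buckets, as in [8]. Subtract the known mean of the noise. Each residue class of indices modulo $L_0$ defines a pattern in every interval, by intersection with the runs. For each class, proceed as follows.

1. Measure the polynomials $P_Iy$ at level $j_1$.
2. At each level $j>j_1$, represent the increment $P_Iy-P_{I^+}y$, where $I^+$ is the parent of $I$, by its $r$ coefficients after rescaling $I$ to $[0,1]$.
3. Assign the intervals of level $j$ independently and uniformly to $m_j$ buckets, with fresh assignments for each class. Measure the sum of the coefficient vectors in each bucket.

Each coefficient of an increment is a linear functional supported in $I^+$, with entries $O(2^j/n)$. Its value on $x$ is $O(o_{I^+})$. The bucket containing $I$ involves at most $Cn/m_j$ samples on average. Also, $\sum_Io_{I^+}\le C2^{j(1-s)}$ by (7). By Proposition 3, the sum in this bucket differs from the coefficients of $P_Ix-P_{I^+}x$ by a vector of expected norm at most

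$$C2^j\big(2^{-js}m_j^{-1}+n^{1/\alpha-1}m_j^{-1/\alpha}\big)\le C\delta\,2^l(1+l)^2. \tag{9}$$

Here we used $2^{j_*}\le m$ and

$$2^{j_*}n^{1/\alpha-1}m^{-1/\alpha}=2^{j_*}(Nm)^{-1/2}\le(2^{j_*}/N)^{1/2}\le\delta.$$

The noise in $P_Iy$ at level $j_1$ obeys the same bound, since $2^{j_1}\asymp m_{j_1}$.

Start from level $j_1$ and add the increments along the intervals containing $t$, replacing each by its bucket sum. At level $j$, this estimates $P_Ix(t)$ with mean absolute error at most $\delta'=C\delta2^l(1+l)^2$, by summing (9). The errors of the $L_0$ classes are independent. Their median exceeds $v\ge\delta'$ in modulus with probability at most $2^{L_0}(\delta'/v)^{L_0/2}$. As $L_0>2M$, the median of the $L_0$ estimates satisfies (8).

The total number of measurements is at most $rL_0(m_{j_1}+\sum_jm_j)\le m$. Proposition 6 gives (4). □

## 4 A denoising example

Consider i.i.d. Cauchy noise, for which $\gamma=1$. In the ranges of Theorem 3,

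$$\mathcal R_{\rm glob}(m)\asymp m^{-2s/(2s+1)},\qquad\mathcal R_{\rm loc}(k)\asymp\frac1k+n^{-2s/(2s+1)}.$$

Compressing the data to $m$ linear measurements thus gives the same rate as having recorded only $m$ samples.

In a compactly supported wavelet basis, only $O(\log n)$ basis functions are nonzero at a given sample. Every coefficientwise rule is therefore $O(\log n)$-local, including the double thresholding rule of [14]. Its worst-case risk is at least of order $1/\log n$. Rules using blocks of $O(\log n)$ coefficients [7] have worst-case risk at least of order $1/\log^2n$.

These statements concern rules whose parameters are set in advance, possibly using $n$, $f$ and $\mathcal B$. If parameters are estimated from the data, the measurements used for that purpose count towards $k$.

The loss remains polynomial for every $\alpha<2$. For instance, take $\alpha=3/2$, $s=1$ and $p>1$. The best rate with a polylogarithmic local budget is $n^{-1/2}$ up to logarithmic factors, while the unconstrained rate is $n^{-2/3}$.

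The experiment in [14] uses correlated Cauchy noise. Theorem 1 also gives a bound for linearly filtered noise.

**Proposition 8** *Let $1\le\alpha<2$ and $y=x+\Phi z$, where $\Phi$ is any $n\times n'$ matrix of rank $n$ and the $n'$ entries of $z$ are i.i.d. and satisfy (H). Let $\mathcal J_m(u)$ be the supremum of the Fisher information in direction $u$ over schemes with $m$ measurements. Then*

$$\mathcal J_m(u)\le Cm^\gamma\mathcal J_1(u),$$

*where $C$ depends only on $f$.*

Proof. Put $\alpha'=\infty$ if $\alpha=1$. By duality, there is $u'$ such that

$$\Phi u'=u,\qquad\|u'\|_{\alpha'}=\sup_{a\ne0}\frac{\langle a,u\rangle}{\|\Phi^\top a\|_\alpha}.$$

Write $x=\Phi x'$. A scheme applied to $y$ is a scheme applied to $x'+z$. Theorem 1 and Hölder's inequality give $\mathcal J_m(u)\le Cm^\gamma\|u'\|_{\alpha'}^2$. Proposition 3 gives $\mathcal J_1(u)\ge c\|u'\|_{\alpha'}^2$. □

By Theorem 2, the factor $m^\gamma$ is attained for independent noise and a constant signal.

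## 5 Conclusion

For smooth power-tailed noise of infinite variance, we have found the order of the Fisher information retained by any number of linear measurements, and the resulting Besov minimax rates. No choice of transform or thresholding rule recovers the unconstrained rate from a polylogarithmic number of coefficients per output sample. Thresholded medians of linear estimates attain the optimal rate for each budget in Theorem 3, and choosing the measurements sequentially can improve only the constants. We have not determined these constants.
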